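\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\muhat}{\widehat\mu}
\newcommand{\mutil}{\widetilde\mu}
\newcommand{\Mhat}{\widehat M}
\newcommand{\Mtil}{\widetilde M}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Gap}[1]{\Delta_{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\CLUCB}{\textsf{CLUCB}}
\newcommand{\lilCLUCB}{\textsf{lil'CLUCB}}
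\newcommand{\CheckElim}{\textsf{CheckElim}}
\newcommand{\TwoLevel}{\textsf{TwoLevelCLUCB}}
\newcommand{\bestarm}{\textsc{Best-1-Arm}}
\newcommand{\topk}{\textsc{Best-$K$-Arm}}

\title{Tight Width Bounds for Combinatorial Pure Exploration in\\ Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Combinatorial pure exploration (CPE) asks for the set with the largest total mean in a known family of subsets of $N$ stochastic arms. For a family of width $w$ and arms with gaps $\Delta_i$, the \lilCLUCB{} algorithm of Jiang, Li and Qiao takes $O(w^2\sum_i\Delta_i^{-2}(\log\delta^{-1}+\log N+\log\log\Delta_i^{-1}))$ samples. We determine how far each of the three terms can be improved. The $\log N$ term needs the full factor $w^2$: we construct families on which every adaptive algorithm takes $\Omega(w^2H\log(N/w))$ samples, where $H=\sum_i\Delta_i^{-2}$. The $\log\delta^{-1}$ term needs only a factor $w$, and the iterated logarithm need only be paid on the smallest gap. Apart from this last additive term, our upper and lower bounds match up to an absolute constant for every sequence of gaps. For equal and known gaps and unit variance, the worst-case sample complexity is $(\frac12+o(1))w^2H\log(N/w)$ as $w$ and $N/w$ grow.
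\end{abstract}

\section{Introduction}

A stochastic multi-armed bandit consists of $N$ reward distributions, called arms, whose means are hidden from the learner. In pure exploration, the learner samples one arm at a time in order to answer a question about the means, and is judged by the number of samples it needs to be right with probability $1-\delta$.

In \emph{combinatorial pure exploration} (CPE), introduced by Chen et al.~\cite{CLK14}, the question is which member of a known decision class $\cM\subseteq2^{[N]}$ has the largest total mean. The class of all $K$-subsets gives the \topk{} problem. Chen et al.\ described an instance by the gaps $\Delta_i$ of its arms and by the \emph{width} $w$ of $\cM$, which bounds the size of the exchanges needed to move between feasible sets. With $H=\sum_i\Delta_i^{-2}$, they proved a lower bound of $\Omega(H\log\delta^{-1})$, and an upper bound of $O(w^2H\log(NH/\delta))$ for their \CLUCB{} algorithm. Jiang, Li and Qiao~\cite[Theorem~4.2]{JLQ17} improved the upper bound to
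\begin{equation}\label{eq:jlq}
O\left(w^2\sum_{i=1}^N\Delta_i^{-2}\left(\log\delta^{-1}+\log N+\log\log\Delta_i^{-1}\right)\right)
\end{equation}
with the \lilCLUCB{} algorithm. For a moderate confidence level and many arms, the main term of \eqref{eq:jlq} is $w^2H\log N$.

The two factors $w^2$ and $\log N$ are known to be needed separately. A construction of Chen et al.~\cite{CGL17}, in which $w=\Theta(N)$, requires $\Omega(w^2H)$ samples. In \topk{}, where $w=2$, some instances require $\Omega(H\log N)$ samples~\cite{CLQ17,SJR17}. Taking disjoint copies of small examples does not multiply the two factors. Indeed, with equal and known gaps, a union bound solves any product of classes on $O(w)$ arms each with $O(w^2H+wH\log(N/\delta))$ samples. This leaves open whether every class of width $w$ can be solved so cheaply.

We show that the product is necessary, and find the right form of all three terms of \eqref{eq:jlq}. Sort the gaps as $\Gap{1}\le\dots\le\Gap{N}$, write $w_i=\min\{i,w\}$, and let
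\begin{equation}\label{eq:Phi}
\Phi=\sum_{i=1}^N\Gap{i}^{-2}\left(w_i\log\delta^{-1}+w_i^2\log\frac{ei}{w_i}\right).
\end{equation}
If the gaps are equal, then $\Phi=\Theta(wH\log\delta^{-1}+w^2H\log(eN/w))$. There are three results.

\paragraph{A lower bound for every sequence of gaps.}
For every $N$, every $w$ and every sequence of gaps, prescribed up to a factor of two, there is a class of width at most $w$ on which every algorithm takes $\Omega(\Phi)$ samples (Theorem~\ref{theo:lower}). In particular, \eqref{eq:jlq} is optimal up to a constant for equal gaps when $w\le N^{0.99}$ and both $\delta^{-1}$ and $\log\Gap{1}^{-1}$ are polynomial in $N$. The hard class is obtained from $2^{[N]}$ by deleting sets close to the words of an error-correcting code. This multiplies all gaps by $\Theta(w)$, while the learner must still determine almost every arm individually.

\paragraph{A matching algorithm.}
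Given $w$ and a maximization oracle for $\cM$, our algorithm \CheckElim{} takes
\[
O\left(\Phi+w^2\Gap{1}^{-2}\log\log\left(16w/\Gap{1}\right)\right)
\]
samples (Theorem~\ref{theo:upper}). Compared with \eqref{eq:jlq}, this saves a factor $w$ in the confidence term and keeps only one of the $N$ iterated logarithms. A classical theorem of Farrell shows that the remaining one cannot be dropped.

\paragraph{The leading constant.}
Suppose that the rewards have unit variance and all gaps are known to be at least $\Delta$. As $w$ and $N/w$ tend to infinity, the worst-case sample complexity is
\[
\left(\tfrac12+o(1)\right)w^2N\Delta^{-2}\log(N/w)
\]
for every fixed $\delta\in(0,1)$ (Theorem~\ref{theo:sharp}). It is attained by a variant of \CLUCB{} with only two confidence radii. Uniform sampling with a union bound gives the constant $2$ in place of $1/2$.

\subsection{Related Work}

After~\cite{CLK14}, sample complexity bounds for CPE in terms of finer parameters were obtained in~\cite{GLG16,CGL17,HOLC18,CK19,KJKJ20}. They can be much smaller than \eqref{eq:jlq} on particular classes, whereas our subject is the worst case for a given width and given gaps. The closest lower bound is the one of Chen et al.~\cite{CGL17} mentioned above, which Huang et al.~\cite{HOLC18} also use. There the decision class is itself a family of sets at pairwise distance $\Omega(N)$, so its width is $\Omega(N)$. We borrow the idea of hiding the optimum in a code. What is new is a way to surround any code of large enough distance by further feasible sets so that the width becomes small and the gaps stay large. This lets us use codes of rate close to one. Cao and Krishnamurthy~\cite{CK19} and Katz-Samuels et al.~\cite{KJKJ20} proved lower bounds that capture the cost of a union bound over $\cM$, but these hold for non-adaptive sampling only.

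It was already known that \CLUCB{} can lose a factor of order $w$ as $\delta\to0$~\cite{CGL17}. Wang and Zhu~\cite{WZ22} gave an oracle-efficient algorithm whose confidence term is linear in the diameter of $\cM$, an upper bound on the width. Our upper bound is new in attaining all terms of \eqref{eq:Phi} together, with no further logarithmic factors. For \bestarm{}, the idea of paying the iterated logarithm only on the smallest gap is due to Chen and Li~\cite{CL15}; see~\cite{AKL26,YZZ26} for the recent resolution of their gap-entropy conjecture.

Our bound on adaptive decoding (Lemma~\ref{lem:decode}) is a strong direct product theorem in the sense of~\cite{Dru12}. Its proof discounts the success probability exponentially in the number of samples, an idea that Ben-David and Blais~\cite{BB25} developed for query complexity.

\section{Preliminaries}

\paragraph{Notations.}
Arm $i\in[N]$ has Gaussian rewards with mean $\mu_i$ and variance $1$; other variances follow by scaling. For $x\in\mathbb{R}^N$ we write $x(M)=\sum_{i\in M}x_i$. An instance $(\cM,\mu)$ has a unique maximizer $\OPT$ of $\mu(M)$ over $M\in\cM$, and the gap of arm $i$ is
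\[
\Delta_i=\min\{\mu(\OPT)-\mu(M): M\in\cM,\ i\in M\sd\OPT\}.
\]
The \emph{distance} between two sets is the size of their symmetric difference, and $\one_M$ is the indicator vector of $M$. Logarithms are natural, $h(p)=-p\log p-(1-p)\log(1-p)$, and $x_+=\max\{x,0\}$.

Algorithms may be adaptive and randomized. An algorithm \emph{solves an instance within $T$ samples} if, with probability at least $1-\delta$, it returns $\OPT$ after at most $T$ samples. The bound \eqref{eq:jlq} is a guarantee of this kind.

\paragraph{Width.}
Let $M,M'\in\cM$ and $i\in M\sd M'$. An \emph{exchange} for $(M,M',i)$ is a set $b$ such that
\[
i\in b\subseteq M\sd M',\qquad M\sd b\in\cM,\qquad M'\sd b\in\cM.
\]
The class $\cM$ has \emph{width at most $w$} if every such triple has an exchange with $|b|\le w$. This is the definition of~\cite[Section~3.1]{CLK14}, with their pair $(b_+,b_-)$ merged into one set. In the theorems we assume $1\le w\le N$ and $\Delta_i\le w$ for all $i$. The latter holds whenever the means lie in $[-1,1]$ and every arm is in some but not all feasible sets.

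\paragraph{Change of Distribution.}
We use the following special case of~\cite[Lemma~1]{KCG16}. Here $T_i$ is the number of samples taken from arm $i$.

\begin{lemma}\label{lem:kl}
Let $\delta\le0.1$. Suppose that an algorithm stops almost surely under the mean vectors $\mu$ and $\nu$, and that some output has probability at least $1-\delta$ under $\mu$ and at most $\delta$ under $\nu$. Then
\[
\sum_i\E_\mu[T_i]\frac{(\mu_i-\nu_i)^2}{2}\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac12\log\delta^{-1}.
\]
\end{lemma}

\section{Moat Classes}\label{sec:moat}

\subsection{Construction for Equal Gaps}

Take $n$ arms and a number $a>0$. For $C\subseteq[n]$, let $\mu^C$ be the vector that equals $a$ on $C$ and $-a$ elsewhere. Then
\begin{equation}\label{eq:dist}
\mu^C(C)-\mu^C(M)=a|M\sd C|\qquad\text{for all }M\subseteq[n].
\end{equation}
If every subset is feasible, the width is $1$ and every gap is $a$. We can raise the gaps to $da$ by deleting the sets at distance $1,\dots,d-1$ from $C$, which form a moat around $C$. We do this around all words of a code at once.

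To bring $d$ close to the width, we also delete some larger spheres. For integers $1\le d\le w$, let $S(d,w)$ be the set of all finite sums of integers from $[d,w]$, with repetition allowed and including the empty sum $0$. For a nonempty code $\cC\subseteq2^{[n]}$, the \emph{moat class} is
\[
\cM(\cC,d,w)=\{M\subseteq[n]: |M\sd C|\in S(d,w)\text{ for every }C\in\cC\}.
\]
When $w\ge2d-1$, the only forbidden distances are $1,\dots,d-1$.

\begin{lemma}[Width of Moat Classes]\label{lem:moat}
Let $1\le d\le w-2$ and $3w^2/(w-d)\le D\le n$, and suppose that distinct words of $\cC$ are at distance at least $D$. Then $\cM(\cC,d,w)$ has width at most $w$. For each $C\in\cC$, the instance with means $\mu^C$ has $\OPT=C$, and all its gaps equal $da$.
\end{lemma}

A learner for these instances must decode $\cC$. By the Gilbert--Varshamov argument, we can take $|\cC|\ge2^ne^{-nh(D/n)}$ when $D\le n/2$. The next lemma shows that decoding so large a code costs about $\log(n/D)/(2a^2)$ samples per arm when $D\ll n$, even with adaptive sampling.

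\begin{lemma}[Adaptive Decoding]\label{lem:decode}
Let $0<q<p<1/2$ and $|\cC|\ge2^ne^{-nh(q)}$. Draw $C$ uniformly from $\cC$ and run any algorithm on the means $\mu^C$. For every $\tau\ge0$, the probability that it returns $C$ after at most $\tau$ samples is at most
\[
\exp\left(\frac{2p(1-p)}{(1-2p)^2}\,a^2\tau-n(p-q)\log\frac{1-p}{p}\right).
\]
\end{lemma}

With $d$ and $D$ of order $w$ and $a=\Delta/d$, the two lemmas give a lower bound of order $w^2n\Delta^{-2}\log(n/w)$.

\subsection{Generalization to Arbitrary Gaps}

For unequal gaps, we group the arms by the order of magnitude of their gaps and put one moat class on each group. Appendix~\ref{app:lower} proves the two lemmas above and the following theorem.

\begin{theorem}[Lower Bound]\label{theo:lower}
Let $1\le w\le N$ and $0<\gamma_1\le\dots\le\gamma_N\le w$. There are a class $\cM\subseteq2^{[N]}$ of width at most $w$ and a finite family of instances on $\cM$, all with the same gaps $\Delta_i\in[\gamma_i,2\gamma_i)$, such that the following holds for every $\delta\le0.1$. An algorithm that is correct with probability at least $1-\delta$ on each instance of the family takes at least $c\,\Phi$ samples in expectation on one of them, where $c>0$ is an absolute constant.
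\end{theorem}

If an algorithm solves every instance of the family within $T$ samples, we may cut it off after $T$ samples and conclude that $T\ge c\,\Phi$. So the theorem also applies to high-probability guarantees such as \eqref{eq:jlq}.

\section{\CheckElim{}}\label{sec:upper}

\CheckElim{} keeps a subclass $\cF\subseteq\cM$, defined by the arms that it has accepted or rejected so far. An arm is \emph{active} if it belongs to some but not all members of $\cF$. In round $r$, the algorithm samples the active arms and proposes to settle those whose empirical gap is at least $\eps_r=w2^{-r}$. Accepting and rejecting arms by their empirical gaps goes back to~\cite{CLK14}.

With $n$ active arms, it is enough to estimate signed sums of at most $w_n$ means. There are at most
\[
K_n=(2en/w_n)^{w_n}
\]
such sums, and a union bound over them accounts for $\Phi$. A further union bound over the rounds would charge an iterated logarithm to every arm. We avoid it with a verification step, in the spirit of~\cite{CL15,Kar16}. Before settling any arm, the algorithm checks one signed sum with fresh samples, namely the one that realizes the smallest of the proposed gaps. Only this check has a confidence level that depends on $r$. We will see that a mistake which survives an accurate check needs an estimation error of at least half the true value of the checked sum. For each fixed sum, such an error quickly becomes unlikely as $r$ grows.

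Algorithm~\ref{alg:check} gives the details. Each round uses $O(N)$ calls to a maximization oracle for $\cM$, since membership constraints can be imposed through large weights. Ties between distinct members of $\cF$ have probability zero.

\begin{algorithm}[ht]
\caption{$\CheckElim(\cM,w,\delta)$}\label{alg:check}
$\cF\gets\cM$\;
\For{$r=1,2,\dots$}{
  $A\gets$ the active arms of $\cF$; \ $n\gets|A|$; \ $\eps_r\gets w2^{-r}$\;
  \lIf{$n=0$}{\Return the only member of $\cF$}
  $\ell_n\gets\log(10n^2K_n^2/\delta)$\;
  $\muhat\gets$ the means of $\lceil128w_n\eps_r^{-2}\ell_n\rceil$ fresh samples of each arm in $A$, and $0$ outside $A$\;
  $\Mhat\gets\argmax_{M\in\cF}\muhat(M)$\;
  \For{$i\in A$}{
    $M_i\gets\argmax_{M\in\cF:\,i\in M\sd\Mhat}\muhat(M)$; \ $\widehat\Delta_i\gets\muhat(\Mhat)-\muhat(M_i)$\;
  }
  $L\gets\{i\in A:\widehat\Delta_i\ge\eps_r\}$\;
  \If{$L\ne\emptyset$}{
    $j\gets\argmin_{i\in L}\widehat\Delta_i$; \ $v_r\gets\one_{\Mhat}-\one_{M_j}$\;
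    $\mutil\gets$ the means of $\lceil32w_n\eps_r^{-2}\log(12r^2/\delta)\rceil$ fresh samples of each arm in $\Mhat\sd M_j$\;
    \lIf{$\ip{v_r}{\mutil}\ge\eps_r/2$}{$\cF\gets\{M\in\cF:M\cap L=\Mhat\cap L\}$}
  }
}
\end{algorithm}

\begin{theorem}[\CheckElim{}]\label{theo:upper}
For $\delta\le0.1$, \CheckElim{} solves every instance of width at most $w$ within
\[
O\left(\Phi+w^2\Gap{1}^{-2}\log\log\left(16w/\Gap{1}\right)\right)
\]
samples.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For equal gaps $\Delta$, the second term is $O(\Phi)$ unless $w/\Delta$ is doubly exponential in $N$.

The second term cannot be removed, and its coefficient $w^2$ has the right order. Farrell~\cite{Far64} (see also~\cite{JMNB14}) proved that a test which finds the sign of every nonzero mean $\theta$ of a unit-variance Gaussian with probability at least $0.9$, using $T$ samples, satisfies
\[
\limsup_{\theta\to0}\frac{\E_\theta[T]}{\theta^{-2}\log\log|\theta|^{-1}}\ge c
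\]
for an absolute constant $c>0$. Take $\cM=\{\emptyset,[w]\}$ on $w$ arms with common mean $\theta$. The width is $w$, all gaps equal $\Delta=w|\theta|$, and a CPE algorithm is such a test. It therefore takes $\Omega(w^2\Delta^{-2}\log\log(w/\Delta))$ expected samples along some sequence $\Delta\to0$. Unlike Theorem~\ref{theo:lower}, this statement does not hold at each prescribed value of the gaps.

\section{\TwoLevel{}}\label{sec:sharp}

Suppose now that all gaps are known to be at least $\Delta$. \TwoLevel{} samples every arm equally often and computes the empirically best set $M_0$, which then stays fixed. As in \CLUCB{}~\cite{CLK14} and \lilCLUCB{}~\cite{JLQ17}, it shifts each estimate against the current candidate by a radius, finds the best set under the shifted weights, and samples the arms on which the two sets differ. Each arm is resampled at most once, and its radius then drops from $\theta$ to zero.

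The initial radius $\theta$ is about half of what a union bound would suggest. This is enough because two margins add up on an arm that $M_0$ gets wrong. The shift moves its estimate by almost $\Delta/w$ in the helpful direction, and the gap condition tolerates another $\Delta/w$ per arm. The procedure is Algorithm~\ref{alg:two}, where $\eta\in(0,1/2)$ is a small constant.

\begin{algorithm}[ht]
\caption{$\TwoLevel(\cM,w,\Delta)$. Parameter: $\eta$}\label{alg:two}
$\theta\gets(1-2\eta)\Delta/w$; \ $t\gets\lceil\log(N/w)/(2\theta^2)\rceil$; \ $Q\gets\emptyset$\;
$\muhat\gets$ the means of $t$ samples of each arm; \ $M_0\gets\argmax_{M\in\cM}\muhat(M)$\;
$\nu_i\gets\muhat_i-\theta$ for $i\in M_0$, and $\nu_i\gets\muhat_i+\theta$ for $i\notin M_0$\;
\While{true}{
  $\Mtil\gets\argmax_{M\in\cM}\nu(M)$\;
  \lIf{$\Mtil\sd M_0\subseteq Q$}{\Return $\Mtil$}
  \lFor{$i\in(\Mtil\sd M_0)\setminus Q$}{$\nu_i\gets\mutil_i$, the mean of $4t$ fresh samples of arm $i$}
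  $Q\gets Q\cup(\Mtil\sd M_0)$\;
}
\end{algorithm}

\begin{theorem}[Sharp Threshold]\label{theo:sharp}
Fix $\xi\in(0,1)$. Let $N$, $w$ and $\Delta\in(0,w]$ vary so that $N/w\to\infty$, and put
\[
T^*=\tfrac12w^2N\Delta^{-2}\log(N/w).
\]
\begin{enumerate}
\item[(i)] For a small enough $\eta=\eta(\xi)$, \TwoLevel{} returns $\OPT$ after at most $(1+\xi)T^*$ samples with probability $1-o(1)$, uniformly over instances of width at most $w$ whose gaps are all at least $\Delta$.
\item[(ii)] If also $w\to\infty$, there are a class of width at most $w$ and a distribution over instances on it, with all gaps equal to $\Delta$, under which every algorithm has probability $o(1)$ of returning $\OPT$ after at most $(1-\xi)T^*$ samples.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}.

\newpage
\appendix

\section{Technical Lemmas}

For real $x>0$, let $w_x=\min\{x,w\}$ and
\[
\psi(x)=w_x\log\delta^{-1}+w_x^2\log(ex/w_x),\qquad\phi(x)=x\psi(x),
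\]
and put $\phi(0)=0$. Thus $\Phi=\sum_i\psi(i)\Gap{i}^{-2}$.

\begin{lemma}\label{lem:psi}
The function $\psi$ is nondecreasing, and the following hold.
\begin{enumerate}
\item[(a)] $\phi(n)/3\le\sum_{i=1}^n\psi(i)\le\phi(n)$ for every integer $n\ge0$.
\item[(b)] If $n_0,n_1,\dots$ are nonnegative integers with finite sum and $m_r=\sum_{s\ge r}n_s$, then
\[
\sum_{r\ge0}4^r\phi(m_r)\le24\sum_{r\ge0}4^r\phi(n_r).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\psi(x)=x\log\delta^{-1}+x^2$ for $x\le w$, and $\psi(x)=w\log\delta^{-1}+w^2\log(ex/w)$ for $x\ge w$. On both ranges $\psi$ is nondecreasing and $\psi(x)/x^2$ is nonincreasing. Hence $(i/n)^2\psi(n)\le\psi(i)\le\psi(n)$ for $i\le n$, and summing over $i$ gives (a).

Since $\phi(x)^{1/3}/x$ is nonincreasing, $\phi^{1/3}$ is subadditive. By H\"older's inequality,
\[
\phi(m_r)\le\Big(\sum_{j\ge0}\phi(n_{r+j})^{1/3}\Big)^3
\le\Big(\sum_{j\ge0}2^{-j/2}\Big)^2\sum_{j\ge0}2^j\phi(n_{r+j})
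\le12\sum_{j\ge0}2^j\phi(n_{r+j}).
\]
Multiply by $4^r$ and sum over $r$. The coefficient of $\phi(n_s)$ is at most $12\sum_{j\ge0}4^{s-j}2^j=24\cdot4^s$, which proves (b).
\end{proof}

The next lemma is the Gilbert--Varshamov construction, started from a repetition code.

\begin{lemma}\label{lem:code}
For integers $1\le D\le n/2$, there is a code $\cC\subseteq2^{[n]}$ that is closed under symmetric difference, has minimum distance at least $D$, contains $\lfloor n/D\rfloor$ disjoint sets of size $D$, and has at least $2^ne^{-nh(D/n)}$ words.
\end{lemma}

\begin{proof}
The span over $\mathbb{F}_2$ of $\lfloor n/D\rfloor$ disjoint $D$-sets has minimum distance $D$. Extend it to a maximal subspace $\cC$ of minimum distance at least $D$. A set at distance at least $D$ from every word could be added to the span, so the balls of radius $D-1$ around the words cover $2^{[n]}$. Each ball has size $\sum_{j<D}\binom nj\le e^{nh(D/n)}$.
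\end{proof}

Finally, we collect the consequences of bounded width that the algorithms use. For $A\subseteq[N]$, let $V_A$ be the set of vectors in $\{-1,0,1\}^N$ whose support lies in $A$ and has size at most $w$. Put $\|x\|_A=\max_{v\in V_A}\ip vx$. If $|A|=n\ge1$, then $|V_A|\le2^{w_n}\sum_{j\le w_n}\binom nj\le K_n$.

\begin{lemma}\label{lem:exchange}
Let $\cF$ have width at most $w$, and let $A$ be its set of active arms.
\begin{enumerate}
\item[(a)] A subclass obtained by prescribing the membership of some arms has width at most $w$.
\item[(b)] For $M,M'\in\cF$, the set $M\sd M'$ can be partitioned into nonempty sets $b$ with $|b|\le w$ and $M\sd b\in\cF$.
\item[(c)] For $i\in A$, let $f_i(x)=\max_{M\in\cF:\,i\in M}x(M)-\max_{M\in\cF:\,i\notin M}x(M)$. Then $|f_i(x)-f_i(y)|\le\|x-y\|_A$.
\item[(d)] Suppose that $M$ is the unique maximizer of $x$ over $\cF$, and $M'$ maximizes $x$ among the members that differ from $M$ at arm $i$. Then $|M\sd M'|\le w$.
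\end{enumerate}
\end{lemma}

\begin{proof}
An exchange changes no arm on which $M$ and $M'$ agree, which gives (a). For (b), take an exchange $b$ of size at most $w$ and apply induction to the pair $(M,M'\sd b)$.

For (c), let $M$ maximize $x$ among the members containing $i$, and let $M'$ maximize $y$ among those avoiding $i$. Take an exchange $b$ for $(M,M',i)$ with $|b|\le w$, and put
\[
v=\one_M-\one_{M\sd b}=\one_{M'\sd b}-\one_{M'}\in V_A.
\]
The set $M\sd b$ avoids $i$, so $f_i(x)\le\ip vx$. The set $M'\sd b$ contains $i$, so $f_i(y)\ge\ip vy$. Thus $f_i(x)-f_i(y)\le\|x-y\|_A$, and the same holds with $x$ and $y$ interchanged.

For (d), take an exchange $b$ for $(M,M',i)$ with $|b|\le w$. We have $x(M\sd b)+x(M'\sd b)=x(M)+x(M')$ and $x(M\sd b)\le x(M')$. Hence $x(M'\sd b)\ge x(M)$, and uniqueness gives $M'\sd b=M$.
\end{proof}

\section{Missing Proofs for Moat Classes}\label{app:lower}

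\begin{proof}[Proof of Lemma~\ref{lem:moat}]
Write $S=S(d,w)$, $\cM=\cM(\cC,d,w)$ and $R=dw/(w-d)$. The set $S$ is closed under addition. It contains every integer $m\ge R$, because the interval $[m/w,m/d]$ then contains an integer $j$, and $jd\le m\le jw$. Note also that
\[
2R+3w=\frac{w(3w-d)}{w-d}\le D.
\]

\paragraph{Gaps.}
Let $C\in\cC$. The set $C$ and every set at distance exactly $d$ from it are at distance at least $D-d\ge R$ from all other words. They are therefore feasible. No set at distance $1,\dots,d-1$ from $C$ is feasible. By \eqref{eq:dist}, $\OPT=C$ and every gap is $da$.

\paragraph{Width.}
Let $M,M'\in\cM$ and $i\in M\sd M'$. If $|M\sd M'|\le w$, take $b=M\sd M'$. Assume from now on that $|M\sd M'|>w$.

Call a word \emph{close} to a set if their distance is less than $R+w$. At most one word is close to any given set. If a word is not close to a set, their distance stays in $S$ when at most $w$ arms of the set are flipped. So we only need to control the distances to close words.

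\textbf{Case 1. There is a word $C$ such that no other word is close to $M$ or to $M'$.}
Each arm of $M\sd M'$ lies in exactly one of $M\sd C$ and $M'\sd C$. By symmetry, assume $i\in M\sd C$. If some $j\in M\sd M'$ lies in $M'\sd C$, then $b=\{i,j\}$ preserves both distances to $C$ and is an exchange.

Otherwise, all of $M\sd M'$ lies in $M\sd C$. Since $|M\sd C|$ is a positive element of $S$, there is $k\in[d,w]$ with $|M\sd C|-k\in S$. Let $b$ be any $k$-subset of $M\sd M'$ that contains $i$. The distances from $M\sd b$ and $M'\sd b$ to $C$ are $|M\sd C|-k$ and $|M'\sd C|+k$, and both are in $S$.

\textbf{Case 2. A word $C$ is close to $M$, and a different word $C'$ is close to $M'$.}
Let
\[
P=(C\sd C')\setminus\big((M\sd C)\cup(M'\sd C')\big).
\]
Then $|P|>D-2(R+w)\ge w$. On $P$, the set $M$ agrees with $C$ and the set $M'$ agrees with $C'$. Hence $P\subseteq M\sd M'$, and flipping an arm of $P$ increases both $|M\sd C|$ and $|M'\sd C'|$ by one. Let $b$ consist of $i$ and $d+1$ arms of $P\setminus\{i\}$, so that $|b|=d+2\le w$. Flipping $b$ increases each of the two distances by $d$ or by $d+2$. Both numbers are in $S$, so $b$ is an exchange.
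\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
At the time the algorithm stops, let $W_i$ be the sum of the rewards seen from arm $i$, and let $T$ be the total number of samples. Let $\E_0$ denote expectation when all means are zero. On the event $\{T\le\tau\}$, the likelihood ratio of the transcript under a mean vector $\nu\in\{-s,s\}^n$, relative to the zero vector, is
\[
\Lambda_\nu=e^{-s^2T/2}\prod_{i=1}^ne^{\nu_iW_i}.
\]
The events that the algorithm returns $C$ are disjoint for different $C$. Therefore
\begin{equation}\label{eq:sumC}
\sum_{C\in\cC}\Pr_{\mu^C}[\text{output }C,\ T\le\tau]
\le\E_0\left[\one\{T\le\tau\}\,e^{-a^2T/2}\prod_{i=1}^ne^{a|W_i|}\right].
\end{equation}

We compare the right-hand side with the likelihood ratios of slightly larger means. Put
\[
\beta=\frac{a}{1-2p},\qquad\lambda=\frac{\beta^2-a^2}{2}=\frac{2p(1-p)}{(1-2p)^2}\,a^2.
\]
For every real $y$, the weighted AM--GM inequality gives
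\[
e^{\beta y}+e^{-\beta y}=(1-p)\frac{e^{\beta|y|}}{1-p}+p\,\frac{e^{-\beta|y|}}{p}\ge e^{h(p)}e^{a|y|}.
\]
Moreover, $e^{-a^2T/2}\le e^{\lambda\tau}e^{-\beta^2T/2}$ when $T\le\tau$. So the right-hand side of \eqref{eq:sumC} is at most
\[
e^{\lambda\tau-nh(p)}\sum_{\nu\in\{-\beta,\beta\}^n}\E_0\left[\one\{T\le\tau\}\Lambda_\nu\right]
=e^{\lambda\tau-nh(p)}\sum_{\nu\in\{-\beta,\beta\}^n}\Pr_\nu[T\le\tau]
\le2^ne^{\lambda\tau-nh(p)}.
\]
Divide by $|\cC|\ge2^ne^{-nh(q)}$. The lemma follows because $h$ is concave, so that $h(p)-h(q)\ge(p-q)\log\frac{1-p}{p}$.
\end{proof}

We next treat one group of arms with a common gap. Here $w$ may exceed the number of arms.

\begin{lemma}[One Group]\label{lem:group}
Let $n,w\ge1$ and $\Delta>0$. There are a class on $n$ arms of width at most $w$ and a finite family of instances on it, with all gaps equal to $\Delta$, such that the following holds for every $\delta\le0.1$. An algorithm that is correct with probability at least $1-\delta$ on each instance of the family takes $\Omega(\phi(n)\Delta^{-2})$ samples in expectation on a uniformly random one.
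\end{lemma}

\begin{proof}
Let $k=\min\{n,w\}$. If $k\ge112$, put $d=\lfloor k/112\rfloor$ and $D=14d$, take $\cC$ from Lemma~\ref{lem:code}, and use the class $\cM(\cC,d,3d)$. Lemma~\ref{lem:moat} applies because $3(3d)^2/(2d)\le D$, so the width is at most $3d\le w$. If $k<112$, put $d=D=1$ and let both $\cC$ and the class be $2^{[n]}$, which has width $1$.

In both cases, put $a=\Delta/d$ and take the instances $\mu^C$ for $C\in\cC$. All their gaps equal $\Delta$. We have $d\ge k/224$ and $D\le\min\{14d,k\}$, and also $D\le n/8$ whenever $n\ge8$. Let $T$ be the number of samples on a uniformly random instance. We may assume that $\E[T]$ is finite.

\paragraph{The confidence term.}
The code contains $\lfloor n/D\rfloor\ge n/(2D)$ disjoint sets $B$ of size $D$, and $C\sd B\in\cC$ for every $C\in\cC$. Lemma~\ref{lem:kl}, applied to $\mu^C$ and $\mu^{C\sd B}$, gives $\sum_{i\in B}\E_{\mu^C}[T_i]\ge\log\delta^{-1}/(4a^2)$. Summing over $B$ and averaging over $C$,
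\begin{equation}\label{eq:conf}
\E[T]\ge\frac{n\log\delta^{-1}}{8Da^2}=\Omega\left(nk\Delta^{-2}\log\delta^{-1}\right).
\end{equation}
If $n<8$, then $\phi(n)=O(\log\delta^{-1})$, and the lemma follows.

\paragraph{The decoding term.}
Let $n\ge8$. Apply Lemma~\ref{lem:decode} with $q=D/n$ and $p=2q\le1/4$. Put $\ell=\log\frac{1-p}{p}$ and $\tau=n\ell/(24a^2)$. Since $2p(1-p)/(1-2p)^2\le12q$, the probability of a correct answer after at most $\tau$ samples is at most
\[
\exp(D\ell/2-D\ell)\le3^{-1/2}<0.6.
\]
The answer is correct with probability at least $0.9$, so $\Pr[T>\tau]\ge0.3$. As $n/D\ge8$,
\[
\ell\ge\log\frac{3n}{8D}\ge\frac13\log\frac{en}{D}\ge\frac13\log\frac{en}{k}.
\]
Hence $\E[T]\ge0.3\tau=\Omega(nk^2\Delta^{-2}\log(en/k))$. Together with \eqref{eq:conf}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
For $r\ge0$, let $G_r=\{i:w2^{-r-1}<\gamma_i\le w2^{-r}\}$, $n_r=|G_r|$ and $m_r=\sum_{s\ge r}n_s$. On each nonempty $G_r$, place the class and the family of Lemma~\ref{lem:group} with $\Delta=w2^{-r}$. Let $\cM$ consist of all unions of one feasible set from each group, and let the family consist of all combinations of one mean vector from each group. An exchange can be made inside a single group, so $\cM$ has width at most $w$. An arm $i\in G_r$ has gap $w2^{-r}\in[\gamma_i,2\gamma_i)$.

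Fix $r$ and the means outside $G_r$. By simulating the other arms, an algorithm for $\cM$ becomes an algorithm for the family on $G_r$. Apply Lemma~\ref{lem:group} and average over the fixed means. On a uniformly random instance, the expected number of samples from $G_r$ is then $\Omega(w^{-2}4^r\phi(n_r))$. By Lemma~\ref{lem:psi}(b), the expected total is $\Omega(w^{-2}\sum_r4^r\phi(m_r))$.

When the gaps are sorted increasingly, the arms of $G_r$ have ranks at most $m_r$. Since $\psi$ is nondecreasing and $n_r\le m_r$, we get $\Phi\le w^{-2}\sum_r4^r\phi(m_r)$, which completes the proof.
\end{proof}

\section{Missing Proofs for \CheckElim{}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
By Lemma~\ref{lem:exchange}(a), $\cF$ always has width at most $w$. By Lemma~\ref{lem:exchange}(d), $v_r\in V_A$ almost surely whenever round $r$ makes a check. Let $r_i$ be the least $r\ge1$ with $\Delta_i\ge2\eps_r$. Since $\Delta_i\le w$, we have $\eps_{r_i}>\Delta_i/4$.

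\paragraph{The good event.}
Call the check of round $r$ \emph{accurate} if $|\ip{v_r}{\mutil-\mu}|\le\eps_r/4$. The check uses fresh samples, so by the Gaussian tail bound it is inaccurate with probability at most $\delta/(6r^2)$. The sum over all rounds is less than $\delta/3$.

Let $Z_r=\|\muhat-\mu\|_A$, with $\muhat$ and $A$ as in round $r$. Conditionally on the history before that round, a union bound over $V_A$ gives
\begin{equation}\label{eq:tail}
\Pr[Z_r\ge z]\le K_n\exp\left(-\ell_n(8z/\eps_r)^2\right)\qquad\text{for all }z>0.
\end{equation}

A \emph{phase} is a maximal run of rounds that begin with the same class $\cF$. When $\cF$ changes, the arms of $L$ become inactive. So for each $n$ there is at most one phase with $n$ active arms. Call a phase with active set $A\ne\emptyset$ \emph{bad} if one of the following occurs.
\begin{enumerate}
\item[(B1)] For some round $r$ of the phase and some $v\in V_A$ with $\ip v\mu\ge\eps_r/4$, we have $Z_r\ge\ip v\mu/2$.
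\item[(B2)] The round $r=\min_{i\in A}r_i$ belongs to the phase, and $Z_r\ge\eps_r/8$.
\end{enumerate}
Condition on the history at the start of a phase, which fixes $A$. Whether a later round belongs to the phase is determined before its samples are drawn, so \eqref{eq:tail} applies to each such round. Fix $v\in V_A$. As $r$ runs over the rounds with $\ip v\mu\ge\eps_r/4$, the ratio $4\ip v\mu/\eps_r$ is at least $1$ and doubles from one round to the next. Thus (B1) has probability at most
\[
K_n^2\sum_{j\ge0}e^{-4^j\ell_n}\le2K_n^2e^{-\ell_n}=\frac{\delta}{5n^2}.
\]
The probability of (B2) is at most $K_ne^{-\ell_n}\le\delta/(10n^2)$. Summing over $n$, some phase is bad with probability less than $\delta/2$.

Let $\event$ be the event that all checks are accurate and no phase is bad. Then $\Pr[\event]\ge1-\delta$, and we work on $\event$ from now on.

\paragraph{Conditional correctness.}
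Suppose that $\OPT$ is removed from $\cF$ in round $r$. Then $\Mhat$ and $\OPT$ differ at some $i\in L$, so $f_i(\muhat)$ and $f_i(\mu)$ have opposite signs. Since $|f_i(\muhat)|=\widehat\Delta_i$, Lemma~\ref{lem:exchange}(c) and the choice of $j$ give
\[
Z_r\ge\widehat\Delta_i\ge\widehat\Delta_j=\ip{v_r}{\muhat}\ge\ip{v_r}{\mu}-Z_r.
\]
The check was passed and was accurate, so $\ip{v_r}{\mu}\ge\eps_r/4$. This is (B1), a contradiction. Hence $\OPT\in\cF$ throughout.

\paragraph{Progress.}
We show by induction that every arm that is active in round $r$ has $r_i\ge r$. This is clear for $r=1$. Suppose it holds in round $r$, and let $i$ be an active arm with $r_i=r$. Then $r$ is the round named in (B2), so $Z_r<\eps_r/8$. Since $\OPT\in\cF\subseteq\cM$, we have $|f_i(\mu)|\ge\Delta_i\ge2\eps_r$. Lemma~\ref{lem:exchange}(c) then gives $i\in L$. The check is passed, because
\[
\ip{v_r}{\mutil}\ge\ip{v_r}{\muhat}-Z_r-\eps_r/4>\eps_r/2.
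\]
So arm $i$ is inactive in round $r+1$, which completes the induction. The algorithm therefore returns $\OPT$ and takes no samples after round $r^*=\max_ir_i\le\log_2(4w/\Gap{1})$.

\paragraph{Sample complexity bound.}
The function $x\log(en/x)$ is increasing on $[1,n]$, so $\log(en)\le w_n\log(en/w_n)$. It follows that $w_n\ell_n=O(\psi(n))$. A check samples at most $w_n\le n$ arms. Thus a round $r$ with $n$ active arms takes at most
\[
2n+O\left(\phi(n)\eps_r^{-2}+w^2\eps_r^{-2}\log r\right)
\]
samples, where $2n$ accounts for rounding up.

If $w_n\ge\eps_r$, then $n\le\phi(n)\eps_r^{-2}$. Otherwise $n=w_n<\eps_r$. By Lemma~\ref{lem:psi}(a), $\sum_r\eps_r=w\le N\le\phi(N)/w^2\le3\Phi$. So rounding affects only the constant in the final bound.

Number the arms by increasing gap. The arms with $r_i\ge r$ then form an initial segment of $[N]$ that contains all active arms of round $r$. By Lemma~\ref{lem:psi}(a), the sum of the terms $\phi(n)\eps_r^{-2}$ over all rounds is at most
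\[
3\sum_{r\ge1}\eps_r^{-2}\sum_{i:\,r_i\ge r}\psi(i)\le4\sum_{i=1}^N\psi(i)\eps_{r_i}^{-2}\le64\Phi.
\]
Finally, $\sum_{r\le r^*}w^2\eps_r^{-2}\log r=O(w^2\Gap{1}^{-2}\log\log(16w/\Gap{1}))$.
\end{proof}

\section{Missing Proofs for \TwoLevel{}}\label{app:sharp}

In this section we write $\ell=\log(N/w)$, so that $\ell\to\infty$.

\begin{proof}[Proof of Theorem~\ref{theo:sharp}(i)]
Put $a=\Delta/w$, so that $\theta=(1-2\eta)a$. We may think of $\mutil_i$ as drawn in advance for every arm and revealed only if arm $i$ is resampled. Let $s_i=1$ for $i\in\OPT$ and $s_i=-1$ otherwise. Define
\[
z_i=s_i(\mu_i-\muhat_i),\qquad z_i'=s_i(\mu_i-\mutil_i),\qquad y_i=(z_i-\eta a)_+,
\]
\[
X=\sum_{i=1}^N\big[(z_i-2\theta)_++(z_i'-\theta)_+\big],\qquad Y=\sum_{i=1}^Ny_i.
\]

\paragraph{The good event.}
A centered Gaussian $g$ with variance $\sigma^2$ satisfies $\E[(g-u)_+]\le\sigma e^{-u^2/(2\sigma^2)}$ for $u\ge0$. The variances of $z_i$ and $z_i'$ are $1/t$ and $1/(4t)$. By the choice of $t$, we have $e^{-2t\theta^2}\le w/N$ and $t^{-1/2}\le a\sqrt{2/\ell}$. Hence
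\[
\E[X]\le2wt^{-1/2}=o(\Delta),\qquad\E[Y]\le Nt^{-1/2}=o(Na).
\]
By Markov's inequality, the event $\event=\{X\le\eta\Delta/2,\ Y\le\eta^2Na\}$ has probability $1-o(1)$, uniformly over the instances. We work on $\event$.

\paragraph{Conditional correctness.}
Let $M$ maximize some weight vector $x$ over $\cM$, and suppose that $J=M\sd\OPT$ is nonempty. Lemma~\ref{lem:exchange}(b) splits $J$ into at least $\lceil|J|/w\rceil$ sets $b$ with $\OPT\sd b\in\cM$. Each of them satisfies $\mu(\OPT)-\mu(\OPT\sd b)\ge\Delta$. Since $x(M)\ge x(\OPT)$,
\begin{equation}\label{eq:margin}
\sum_{i\in J}s_i(\mu_i-x_i)\ge\mu(\OPT)-\mu(M)\ge\max\{\Delta,a|J|\}.
\end{equation}
Let $J_0=M_0\sd\OPT$. Taking $x=\muhat$ gives $a|J_0|\le\eta a|J_0|+Y$, and so $|J_0|\le2Y/a$.

Now consider an iteration in which $J=\Mtil\sd\OPT$ is nonempty. At its start,
\[
s_i(\mu_i-\nu_i)=
\begin{cases}
z_i', & i\in Q,\\
z_i-\theta, & i\in J_0\setminus Q,\\
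z_i+\theta, & i\notin J_0\cup Q.
\end{cases}
\]
In the first two cases this is at most $\theta$ plus the contribution of arm $i$ to $X$. In the third it is at most $(1-\eta)a+y_i$. Put $U=J\setminus(J_0\cup Q)$ and $G=\max\{\Delta,a|J|\}$. Taking $x=\nu$ in \eqref{eq:margin} gives
\[
G\le(1-\eta)a|J|+X+\sum_{i\in U}y_i\le(1-\eta/2)G+\sum_{i\in U}y_i.
\]
Therefore $U$ is nonempty, and
\begin{equation}\label{eq:charge}
|U|\le\frac Ga\le\frac{2}{\eta a}\sum_{i\in U}y_i.
\end{equation}
Since $\Mtil\sd M_0=J\sd J_0$, we have $U=(\Mtil\sd M_0)\setminus(J_0\cup Q)$. So the algorithm does not stop in this iteration. It does stop eventually, because $Q$ grows in every iteration but the last. Its output is therefore $\OPT$.

\paragraph{Sample complexity bound.}
The arms outside $J_0$ that join $Q$ in an iteration are exactly those of $U$, and there are none if $J$ is empty. The sets $U$ of different iterations are thus disjoint. Summing \eqref{eq:charge}, the final set $Q$ satisfies
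\[
|Q|\le|J_0|+\frac{2Y}{\eta a}\le2\eta^2N+2\eta N\le3\eta N.
\]
Since $\theta\le1$ and $\ell\to\infty$, we have $t=(1+o(1))\ell/(2\theta^2)$. The number of samples is
\[
tN+4t|Q|\le(1+o(1))\frac{1+12\eta}{(1-2\eta)^2}\,T^*,
\]
which is eventually at most $(1+\xi)T^*$ if $\eta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}(ii)]
Fix $\eta\in(0,1/2)$ with $(1-2\eta)(1-\eta)^2>1-\xi$, and put
\[
d=\lfloor(1-\eta)w\rfloor,\qquad D=\lceil3w/\eta\rceil,\qquad a=\Delta/d.
\]
For large $w$ and $N/w$, we have $1\le d\le w-2$ and $3w^2/(w-d)\le D\le N/2$. Take $\cC$ from Lemma~\ref{lem:code} with $n=N$. By Lemma~\ref{lem:moat}, the class $\cM(\cC,d,w)$ has width at most $w$, and each instance $\mu^C$ with $C\in\cC$ has $\OPT=C$ and all gaps equal to $\Delta$. Draw $C$ uniformly from $\cC$.

Apply Lemma~\ref{lem:decode} with
\[
q=\frac DN,\qquad p=\frac q\eta,\qquad\tau=(1-2\eta)\frac{N\ell}{2a^2}.
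\]
Here $p\to0$ and $\log\frac{1-p}{p}=(1+o(1))\ell$. The exponent in the lemma is
\[
\big((1-2\eta)-(1-\eta)+o(1)\big)Np\,\ell=-(1+o(1))D\ell,
\]
which tends to $-\infty$. Finally, $\tau=(1-2\eta)(d/w)^2T^*\ge(1-\xi)T^*$ for large $w$.
\end{proof}

\end{document}
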